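# Planning Near a Policy with Multi-Step Models: A Logarithmic Horizon Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Policy Iteration improves a policy $\pi$ by planning in a model that is accurate on the trajectories of $\pi$. Its guarantee has an error term quadratic in the horizon $H=1/(1-\gamma)$, and its authors conjectured that multi-step prediction would reduce this dependence. We study the conjecture in finite MDPs with bounded costs. In the original total variation trust region it fails for an elementary reason: the planner may need actions that $\pi$ never takes. We therefore keep the new action probabilities within a factor $1\pm\alpha$ of the old ones, with $\alpha\le H^{-1/2}$. The largest possible improvement is then $\Theta(\alpha H^{3/2})$. Suppose that, at every time step, on-policy predictions up to $k$ steps ahead have root-mean-square total variation error at most $\delta$. We prove that planning in the model loses $O(\alpha H^{3/2}\varepsilon)$, where
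$$\varepsilon=\min\Big\{1,\ \delta H/k+\sqrt{\delta\log(1+\delta H)}\Big\}.$$
Every planner that sees only the model loses $\Omega\big(\alpha H^{3/2}\varepsilon/\sqrt{\log(e/\varepsilon)}\big)$ on some instance. Hence the worst-case loss is a vanishing fraction of $\alpha H^{3/2}$ if and only if $\delta=o(\min\{k/H,\,1/\log H\})$. In this setting, multi-step prediction relaxes the required accuracy from $1/H$ to $1/\log H$, and no further.

## 1 Introduction

Many model-based Reinforcement Learning (RL) algorithms alternate between fitting a model to the current policy's data and planning near that policy. Examples are Guided Policy Search [1] and Dual Policy Iteration (DPI) [2]. Their guarantees rest on the simulation lemma [3, 4], which turns a one-step prediction error $\delta$ into a value error of order $\delta H^2$. The lemma is tight [5], and it says nothing once $\delta$ exceeds $1/H$.

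A common remedy is to train the model to predict several steps ahead [6, 7, 8]. Sun, Gordon, Boots and Bagnell [2] end their paper on DPI by conjecturing that such training would lower the quadratic horizon dependence of their planning step. For *evaluating* the current policy the benefit is immediate: error $\delta$ at every lag gives value error $\delta H$. Planning is harder, because the planner changes the policy. Errors that cancel under the old policy need not cancel under the new one.

In this work we determine how much of the benefit survives planning. We use a per-state likelihood-ratio trust region of radius $\alpha\le H^{-1/2}$, and we measure prediction error in root mean square at every time step. At the largest radius, a one-step model has worst-case planning loss $\Theta(\min\{H,\delta H^2\})$. We show that a model accurate at all lags loses only $O(H\sqrt{\delta\log H})$. The proof couples real and simulated trajectories through a recursive repair procedure.

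We then show that the logarithm cannot be removed. We construct two MDPs whose predictions differ by $O(1/\log H)$ from *every* state-action pair and at *every* lag. Yet their optimal policy updates point in opposite directions, and any single update loses a constant fraction of the largest possible improvement in one of them.

Together, the bounds identify the critical accuracy for every prediction depth. They match up to constants when $\delta\le1/H$. In that range, predicting about $\sqrt H$ steps ahead is necessary and sufficient to obtain the full benefit. In general they differ by at most a factor of order $\sqrt{\log(e/\varepsilon)}$, which we leave open.

## 2 Preliminaries

We consider a finite discounted MDP $(\mathcal S,\mathcal A,P,c,\rho_0,\gamma)$ with known costs $c\in[0,1]$. The objective is $J(\pi)=\mathbb E\sum_{t\ge0}\gamma^tc(s_t,a_t)$, and $H=1/(1-\gamma)$. A hat marks a quantity computed in the learned model $\hat P$. The symbols $\lesssim,\gtrsim,\asymp$ and $C$ hide absolute constants. Throughout,
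$$H\ge64,\qquad 0<\alpha\le H^{-1/2},\qquad 0<\delta\le1,\qquad k\in\{1,2,\dots,\infty\}.$$

Fix the current policy $\pi$ and write $z=(s,a)$. Let $M(z,z')=P(s'|s,a)\pi(a'|s')$, and let $\mu_t$ be the law of $z_t$ when $\pi$ runs in the real system. The *$j$-step prediction error* is
$$e_j(z)=D_{TV}\big(M^j(z,\cdot),\hat M^j(z,\cdot)\big).$$
It equals the total variation distance between the real and predicted laws of the state $j$ steps later. We measure functions of $z$ by
$$\|f\|=\sup_{t\ge0}\big(\mathbb E_{\mu_t}f^2\big)^{1/2}.$$

The model is **$(k,\delta)$-accurate** if $\|e_j\|\le\delta$ for all $j\le k$. It is **uniformly** $(k,\delta)$-accurate if $e_j(z)\le\delta$ for all $z$ and all $j\le k$.

For $k=1$ our condition is stronger than that of [2], which bounds the mean of $e_1$ under the discounted visitation distribution $d_\pi\pi$. The mean square is what a log-loss bound controls through Pinsker's inequality. The supremum over $t$ makes no difference when $\rho_0$ is stationary for $\pi$. Our main lower bound uses uniformly accurate models, so it applies under either condition.

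## 3 Local Planning with Multi-Step Models

A *planner* receives $\hat P$ and all problem data except $P$. It returns a policy $\eta$ in a trust region around $\pi$. As in [2], let $\Delta(\alpha)$ be the largest real improvement available in that region. The planner's loss is
$$\operatorname{Loss}(\eta)=J(\eta)-J(\pi)+\Delta(\alpha).$$

### 3.1 Updating $\eta$ in the Total Variation Trust Region

DPI imposes $\mathbb E_{s\sim d_\pi}D_{TV}(\eta(\cdot|s),\pi(\cdot|s))\le\alpha$. Its loss bound [2, Theorem 3.1] contains the term $\gamma\alpha H^2$. A standard coverage argument shows that no on-policy prediction objective can reduce this term.

**Proposition 3.1.** *Let $\alpha\le1/H$. There are two MDPs and a model that reproduces the entire trajectory law of $\pi$ in both, such that every $\eta$ in DPI's trust region has loss at least $\gamma\alpha H^2/4$ in one of them.*

The proof is in Appendix A.2. It uses actions that $\pi$ never takes. To isolate the effect of compounding error, we must exclude such actions.

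### 3.2 Updating $\eta$ in a Likelihood-Ratio Trust Region

From now on the trust region is
$$\Pi_\alpha=\big\{\eta:\ |\eta(a|s)-\pi(a|s)|\le\alpha\,\pi(a|s)\ \text{ for all }s,a\big\}.$$
This is the constraint that ratio clipping aims to enforce [9]. It separates across states, so planning in $\Pi_\alpha$ is ordinary dynamic programming. The condition $\alpha\le H^{-1/2}$ keeps the likelihood ratio of an $H$-step trajectory bounded in mean square. It also gives $\Delta(\alpha)\lesssim\alpha H^{3/2}$ (Appendix A.3).

Define
$$\varepsilon_0=\sqrt{\delta\log(1+\delta H)},\qquad \varepsilon=\min\{1,\ \delta H/k+\varepsilon_0\}.$$

**Theorem 3.2.** *If $\hat P$ is $(k,\delta)$-accurate, then every $\eta\in\Pi_\alpha$ satisfies*
$$\big|\,[J(\eta)-J(\pi)]-[\hat J(\eta)-\hat J(\pi)]\,\big|\lesssim\alpha H^{3/2}\varepsilon .$$
*In particular, every minimizer of $\hat J$ over $\Pi_\alpha$ has loss $O(\alpha H^{3/2}\varepsilon)$.*

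Appendix A.3 gives the proof. The bound needs no mixing assumption and does not depend on the number of states or actions.

The difficult case is $\delta\gg1/H$. A step-by-step coupling of real and simulated trajectories can then break after about $1/\delta$ steps, long before the horizon. We instead couple the two halves of a trajectory recursively. When either half fails, we use the accuracy of the longer prediction to re-pair the failed trajectories. Each time scale contributes $O(\delta)$ to the normalized squared error, and there are logarithmically many scales.

**Connections to previous works.** Asadi et al. [8] use multi-step models to save a horizon factor in evaluating a fixed policy. Janner et al. [10] and Xu et al. [11] allow the policy to change, and the latter also obtain a model-error term linear in $H$. Like the DPI bound, their bounds charge a separate term for the policy change, which remains when the model error is zero. Theorem 3.2 bounds the error in the *improvement*, and it vanishes with either $\alpha$ or $\delta$. We know of no earlier bound of this kind for general stochastic MDPs that is informative for $\delta$ near $1/\log H$.

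## 4 Analysis of the Optimal Planning Loss

We now ask whether a better planner could improve on Theorem 3.2.

**Theorem 4.1.** *There are two finite MDPs that differ only in their transitions, with two actions and uniform $\pi$, and one model that is uniformly $(k,\delta)$-accurate for both, with the following property. For every $\eta\in\Pi_\alpha$, the loss averaged over the two MDPs is*
$$\gtrsim\ \alpha H^{3/2}\,\frac{\varepsilon}{\sqrt{\log(e/\varepsilon)}}.$$
*The denominator can be dropped if $\delta\le1/H$ or if $\delta H/k\ge\varepsilon_0$.*

The proof is in Appendix A.6. Because the bound is on an average, it covers randomized planners. With two actions and uniform $\pi$, the set $\Pi_\alpha$ is also a per-state total variation ball and a per-state KL ball. Taking $k=\delta=1$ shows that $\Delta(\alpha)$ can have order $\alpha H^{3/2}$.

Let $\mathcal R$ be the smallest worst-case loss of any planner, over all finite instances with a $(k,\delta)$-accurate model.

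**Corollary 4.2.**

1. *Along any sequence of parameters in the range of Section 2,*
$$\mathcal R=o(\alpha H^{3/2})\iff\delta=o\big(\min\{k/H,\ 1/\log H\}\big).$$
2. *If $k=1$, then $\mathcal R\asymp\alpha H^{3/2}\min\{1,\delta H\}$.*
3. *If $\delta\le1/H$, then $\mathcal R\asymp\alpha\delta H^2\,(1+\sqrt H/k)$.*

Part 1 describes the horizon that a model can support in the worst case. It is of order $1/\delta$ for a one-step model and $\exp(\Theta(1/\delta))$ for a model accurate at all lags. Part 3 concerns very accurate models. There the quadratic term $\alpha\delta H^2$ survives at every depth, and depth beyond $\sqrt H$ helps by at most a constant factor.

## 5 An Instance with Errors at Many Time Scales

The main construction hides a small error at each of many time scales. Any single prediction exposes only a bounded number of these errors, but all of them bias the planner in the same direction.

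### 5.1 The Two MDPs

Let $T$ be the power of two with $H/32<T\le H/16$, so $T\ge4$. The parameters are a probability $p>0$ and a number of levels $q\ge1$. Put $\theta=qp$ and $r=\lceil\log_2(1/\theta)\rceil$. We require
$$\theta\le\tfrac12,\qquad 2^{(q-1)r}\le1+\theta T.\tag{1}$$

For $u\in\{1,\dots,T\}$, let $2^{v(u)}$ be the largest power of two dividing $u$, and set
$$I_u=\{u-2^{v(u)}+1,\dots,u\}.$$
These are the intervals of a Fenwick tree [12]. Any two are nested or disjoint, and the intervals $I_u,I_{u-2^{v(u)}},\dots$ partition $\{1,\dots,u\}$. We call $v(u)$ the *level* of $I_u$. The levels $0,r,\dots,(q-1)r$ are *active*.

Write $[x]_y$ for $x$ clipped to $[-y,y]$. Set $y_v=8\lceil2^{v/2}\rceil$ and $b=1+8\sqrt{\theta T}$.

For $\sigma\in\{\pm1\}$ we define an MDP $P_\sigma$ with actions $\pm1$. After $u$ steps, the state consists of $u$, an integer $X$, and one stored integer for each interval in the partition of $\{1,\dots,u\}$. Initially $u=X=0$. Step $u$, with action $a_u$, has three parts:

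1. Merge $a_u$ and the stored integers inside $I_u$ into their sum $Y_u$, and store it for $I_u$.
2. If $v(u)$ is active, toss a coin of bias $p$. On heads, *collect* $I_u$: add $\sigma[Y_u]_{y_{v(u)}}$ to $X$ and reset the stored integer to zero.
3. Add independent noise to $X$, equal to $\pm1$ with probability $\theta/2$ each and to $0$ otherwise.

The first $T$ steps cost nothing. The state then becomes absorbing, with cost $\frac12(1-[X]_b/b)$ per step. The state space consists of all tuples in which $|X|$ and the absolute stored values sum to at most $2u$. It is finite and closed under the dynamics.

The policy $\pi$ is uniform, and the model is $\hat P=P_+$. Each action is collected at most once, at a step determined by the coins alone.

### 5.2 Prediction Error and Planning Loss

**Lemma 5.1.** *Under (1), the model is uniformly $(\infty,120p)$-accurate for both MDPs.*

**Lemma 5.2.** *Under (1), every $\eta\in\Pi_\alpha$ has average loss $\gtrsim\alpha H\,\theta T/(1+\sqrt{\theta T})$.*

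The proofs are in Appendices A.4 and A.5. A collection made entirely of future actions is symmetric under $\pi$, so it reveals nothing about $\sigma$. Only intervals that straddle the start of a prediction matter. The short ones are masked by noise, and at most one long one ends in time to be seen. The prediction error is therefore $O(p)$ for any number of levels, while the loss is governed by $\theta=qp$.

**Action-conditioned prediction.** Some multi-step methods condition on the whole action sequence. To cover them, add to the state a uniform sign that is redrawn at each step, and multiply the action by this sign before using it. Any fixed action sequence then acts like uniform play after its first action. So Lemma 5.1 holds for every open-loop prediction. The proof of Lemma 5.2 applies unchanged to the multiplied actions.

### 5.3 Additional Related Works

Talvitie [7] relates multi-step training to control for deterministic dynamics and rollout policies that ignore the state. Somalwar et al. [13] compare single-step and multi-step estimators for linear systems. We take the accuracy as given and ask what it implies for planning.

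Several of our tools are standard. Dyadic couplings go back to Komlós, Major and Tusnády [14], although theirs proceeds from coarse scales to fine and ours repairs from fine to coarse. Our sum of conditional variances follows the total-variance argument used by Azar et al. [15]. The lower bound combines a two-point argument with the telescoping behind the performance difference lemma [16].

## 6 Conclusion

Multi-step prediction cannot reduce the quadratic term in DPI's original trust region. In a likelihood-ratio trust region of radius at most $H^{-1/2}$, it relaxes the critical root-mean-square accuracy from $1/H$ to $\min\{k/H,1/\log H\}$, and this threshold is optimal.

Two questions remain. The first is to close the factor $\sqrt{\log(e/\varepsilon)}$ between Theorems 3.2 and 4.1. The second is to find the corresponding upper bound when only the mean error under $d_\pi\pi$ is controlled. Our lower bounds also concern only planners that see the model alone, and do not restrict methods that reuse the raw trajectories.

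## References

[1] S. Levine, P. Abbeel. Learning neural network policies with guided policy search under unknown dynamics. NIPS 2014.

[2] W. Sun, G. J. Gordon, B. Boots, J. A. Bagnell. Dual policy iteration. NeurIPS 2018.

[3] M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

[4] S. Ross, J. A. Bagnell. Agnostic system identification for model-based reinforcement learning. ICML 2012.

[5] S. Lobel, R. Parr. An optimal tightness bound for the simulation lemma. RLC 2024.

[6] A. Venkatraman, M. Hebert, J. A. Bagnell. Improving multi-step prediction of learned time series models. AAAI 2015.

[7] E. Talvitie. Self-correcting models for model-based reinforcement learning. AAAI 2017.

[8] K. Asadi, D. Misra, S. Kim, M. L. Littman. Combating the compounding-error problem with a multi-step model. arXiv:1905.13320, 2019.

[9] J. Schulman, F. Wolski, P. Dhariwal, A. Radford, O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

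[10] M. Janner, J. Fu, M. Zhang, S. Levine. When to trust your model: model-based policy optimization. NeurIPS 2019.

[11] T. Xu, Z. Li, Y. Yu. Error bounds of imitating policies and environments. NeurIPS 2020.

[12] P. M. Fenwick. A new data structure for cumulative frequency tables. *Software: Practice and Experience*, 1994.

[13] A. Somalwar, B. D. Lee, G. J. Pappas, N. Matni. Statistical efficiency of single- and multi-step models for forecasting and control. arXiv:2603.23465, 2026.

[14] J. Komlós, P. Major, G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1975.

[15] M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

[16] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML 2002.

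## A Missing Proofs

### A.1 Useful Lemmas

Write $\eta=\pi(1+\alpha w)$, where $|w|\le1$ and $\sum_a\pi(a|s)w(s,a)=0$. For a path $z_0,\dots,z_n$ generated by $\pi$, put
$$S=\sum_{i=1}^nw(z_i),\qquad \ell=\prod_{i=1}^n\big(1+\alpha w(z_i)\big).$$
Both are martingales in $n$, under the real dynamics and under the model. From any starting point, Azuma's inequality gives $\mathbb E|S|^m\lesssim n^{m/2}$ for $m\le8$. Conditioning one step at a time gives
$$\mathbb E\ell=1,\qquad\mathbb E\ell^2\le(1+\alpha^2)^n,\qquad \mathbb E(\ell-1)^2\le\alpha^2n(1+\alpha^2)^n.\tag{2}$$

**Lemma A.1.** *(a) Let $Y$ be jointly distributed with a real path from $z$, with $\mathbb E_zY^2\le y^2$ for all $z$. Then $z\mapsto\mathbb E_z|Yf(z_n)|$ has norm at most $y\|f\|$. In particular, $\|M^nf\|\le\|f\|$.*

*(b) A $(k,\delta)$-accurate model has $\|e_n\|\le\delta(1+n/k)$ for every $n$.*

**Proof.** Part (a) follows from Cauchy–Schwarz and $\mu_tM^n=\mu_{t+n}$. For (b), the identity
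$$M^{i+j}-\hat M^{i+j}=M^i(M^j-\hat M^j)+(M^i-\hat M^i)\hat M^j\tag{3}$$
gives $e_{i+j}\le M^ie_j+e_i$. Hence $\|e_n\|$ is subadditive in $n$. ∎

**Lemma A.2 (coupling with repair).** *Let the model be $(k,\delta)$-accurate and let $1\le n\le k$. For each $z$ there is a coupling of the real and simulated $n$-step paths from $z$ such that, with $F=\{z_n\ne\hat z_n\}$:*

1. *$\Pr_z(F)=e_n(z)$;*
2. *$\psi_n(z):=\mathbb E_z[S^4+\hat S^4;F]$ satisfies $\|\psi_n\|\lesssim\delta n^2$;*
3. *$f_n(z):=\mathbb E_z(S-\hat S)^2$ satisfies $\|f_n\|\lesssim\delta n\log(2n)$.*

**Proof.** For $n=1$ take a maximal coupling. Then $\psi_1\le2e_1$ and $f_1\le4e_1$. For $n\ge2$ let $i=\lfloor n/2\rfloor$ and $j=\lceil n/2\rceil$, so that $i^2+j^2\le\frac59n^2$.

*Gluing.* Run the coupling for length $i$. If $z_i=\hat z_i$, continue with the coupling for length $j$ from that point. Otherwise continue the two chains independently. Given both first halves, each second half has its correct law, so this is a coupling.

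Split $S=S_1+S_2$ and $\hat S=\hat S_1+\hat S_2$ at time $i$. Define
$$F_1=\{z_i\ne\hat z_i\},\qquad F_2=\{z_i=\hat z_i,\ z_n\ne\hat z_n\},\qquad G=F_1\cup F_2.$$
Then $\Pr_z(G)\le e_i+M^ie_j$, which has norm at most $2\delta$.

We use $(x+y)^4\le\frac32x^4+Cy^4$, taking $x$ from the half that failed. This gives
$$\mathbb E_z[S^4+\hat S^4;F_1]\le\tfrac32\psi_i+Cn^2e_i,$$
$$\mathbb E_z[S^4+\hat S^4;F_2]\le\tfrac32M^i\psi_j+C\,\mathbb E_z\big[(S_1^4+\hat S_1^4)\,e_j(z_i)\big].$$
By Lemma A.1(a) and the eighth-moment bound, $\psi'(z):=\mathbb E_z[S^4+\hat S^4;G]$ satisfies
$$\|\psi'\|\le\tfrac32\big(\|\psi_i\|+\|\psi_j\|\big)+C_1\delta n^2\tag{4}$$
for an absolute constant $C_1\ge1$.

Given both first halves, $S_2-\hat S_2$ has mean zero. So under the glued coupling,
$$\mathbb E_z(S-\hat S)^2\le f_i+M^if_j+4ne_i.\tag{5}$$

*Repair.* Keep the joint law off $G$. Let $\lambda$ and $\hat\lambda$ be the laws of the two paths restricted to $G$, which are measures of equal mass. Replace the joint law on $G$ as follows. Couple the endpoint marginals of $\lambda$ and $\hat\lambda$ maximally, then draw each path from its own measure given its endpoint. We still write $G$ for this part of the coupling.

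The endpoints agree off $G$. Thus the endpoint marginals of $\lambda$ and $\hat\lambda$ differ by exactly $(M^n-\hat M^n)(z,\cdot)$. This proves claim 1.

The repair preserves both marginals on $G$, and $F\subseteq G$. Hence $\psi_n\le\psi'$. Since $\frac32\cdot\frac59=\frac56$, induction in (4) gives $\|\psi_n\|\le\|\psi'\|\le6C_1\delta n^2$. This is claim 2.

Finally, the repair increases $\mathbb E_z(S-\hat S)^2$ by at most
$$2\,\mathbb E_z[S^2+\hat S^2;G]\le\psi'/n+2n\Pr\nolimits_z(G).$$
With (5), this gives $\|f_n\|\le\|f_i\|+\|f_j\|+C\delta n$. The recursion has depth $\lceil\log_2n\rceil$, which proves claim 3. ∎

Let $N(z,z')=M(z,z')(1+\alpha w(z'))$ be the kernel of $\eta$, and define $\hat N$ likewise. Put
$$E_n=M^n-\hat M^n,\qquad U_n=N^n-M^n,\qquad \hat U_n=\hat N^n-\hat M^n,\qquad D_n=U_n-\hat U_n.$$

**Lemma A.3.** *Let the model be $(k,\delta)$-accurate and let $1\le n\le\min\{k,\delta H\}$. There are nonnegative functions $g_n,h_n$ with $\|g_n\|\lesssim\alpha^2\delta n\log(2n)$ and $\|h_n\|\lesssim\alpha\delta\sqrt n$ such that every $[0,1]$-valued $\phi$ satisfies*
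$$|D_n\phi(z)|\le\sqrt{g_n(z)\operatorname{Var}_{M^n(z,\cdot)}\phi}+h_n(z).$$

**Proof.** Under the coupling of Lemma A.2,
$$D_n\phi(z)=\mathbb E_z\big[(\ell-\hat\ell)\phi(z_n)\big]+\mathbb E_z\big[(\hat\ell-1)(\phi(z_n)-\phi(\hat z_n))\big].$$
Since $\mathbb E_z(\ell-\hat\ell)=0$, the inequality holds with $g_n=\mathbb E_z(\ell-\hat\ell)^2$ and $h_n=\mathbb E_z[|\hat\ell-1|;F]$.

Write $\ell=1+\alpha S+R$. Here $R=\sum_i\alpha w(z_i)(\ell_{i-1}-1)$, where $\ell_i$ is the partial product, and the summands are martingale differences. As $\alpha^2n\le\delta\le1$, (2) gives
$$\mathbb E_zR^2\lesssim\alpha^4n^2\le\alpha^2n\delta.$$
The same holds for $\hat R$. Therefore $g_n\lesssim\alpha^2f_n+\alpha^2n\delta$.

For $h_n$, use $|\hat S|\le\sqrt n+\hat S^4/n^{3/2}$ and $|\hat R|\le\alpha\sqrt n+\hat R^2/(\alpha\sqrt n)$. These give
$$h_n\le2\alpha\sqrt n\,e_n+\alpha\psi_n/n^{3/2}+C\alpha\delta\sqrt n.$$
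Both norm bounds now follow from Lemma A.2. ∎

### A.2 Proof of Proposition 3.1

The initial state has cost $\frac12$ and actions $0,\pm1$. Action $0$ stays there, and $\pi$ always takes it. In $P_\sigma$, action $\sigma$ leads to an absorbing state of cost $0$, and action $-\sigma$ leads to one of cost $1$. Take $\hat P=P_+$.

For every $\eta$, the average of $J(\eta)$ over the two MDPs is $H/2=J(\pi)$. So the average loss equals $\Delta(\alpha)$. Playing $\sigma$ with probability $\alpha$ and $0$ otherwise shows that
$$\Delta(\alpha)\ge\frac H2-\frac1{2(1-\gamma+\gamma\alpha)}\ge\frac{\gamma\alpha H^2}4 .\qquad∎$$

### A.3 Proof of Theorem 3.2

Let $\nu_t$ be the law of $z_t$ under $\eta$ in the real system. The quantity to bound is $|\sum_{T\ge1}\gamma^T\zeta_T|$, where
$$\zeta_T=\nu_0D_Tc+(\nu_0-\mu_0)E_Tc.$$
In this proof $T$ is an arbitrary time. Put $\kappa=(1+\alpha^2)^{(T+1)/2}$ and $\tau=1+T/H$. We will show that
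$$|\zeta_T|\lesssim\kappa\,\tau^{3/2}\,\alpha\sqrt H\,\varepsilon.\tag{6}$$
Since $\gamma^T\kappa\le2e^{-T/(2H)}$, summing (6) proves the first claim. Applying that claim to the minimizers of $J$ and of $\hat J$ proves the second.

By (2), $|\nu_Tc-\mu_Tc|\le\kappa\alpha\sqrt{T+1}$, and the same holds in the model. This proves $\Delta(\alpha)\lesssim\alpha H^{3/2}$, and it proves (6) when $\varepsilon=1$.

Assume now that $\varepsilon<1$. Then $\delta H<k$, so $L:=\max\{1,\lfloor\delta H\rfloor\}$ is at most $k$. Considering $\delta H<1$ and $\delta H\ge1$ separately gives
$$\delta\le\delta\sqrt{H/L}\lesssim\varepsilon_0.\tag{7}$$
Cauchy–Schwarz and (2) give $\nu_t|f|\le(1+\alpha^2)^{(t+1)/2}\|f\|\le\kappa\|f\|$ for $t\le T$.

The second term of $\zeta_T$ is at most $\alpha\|e_T\|\le\alpha\delta(1+T/k)$ in absolute value, which is within (6). It remains to bound $\nu_0D_Tc$.

**Splitting time.** Let $\phi_t=\hat N^{T-t}c$, which takes values in $[0,1]$. Assign to the interval $(t,t+n]$ the value $\nu_tD_n\phi_{t+n}$. Subtracting (3) from its analogue for $N$ gives
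$$D_{i+j}=D_i\hat N^j+N^iD_j+U_iE_j+E_i\hat U_j.$$
Hence the value of an interval of length $n=i+j$ is the sum of the values of its two parts and the cross term $\nu_t(U_iE_j+E_i\hat U_j)\phi_{t+n}$.

Start from $(0,T]$ and repeatedly halve, as evenly as possible, every interval longer than $L$. This leaves $m\le1+2T/L$ intervals, which we call leaves.

**Cross terms.** We have $|E_j\phi_{t+n}|\le e_j$. By (2), we also have $|\hat U_j\phi_{t+n}|\le\alpha\sqrt j\,(1+\alpha^2)^{j/2}$. Cauchy–Schwarz and (2) then give
$$|\nu_tU_iE_j\phi_{t+n}|\le\kappa\alpha\sqrt i\,\|e_j\|,\qquad|\nu_tE_i\hat U_j\phi_{t+n}|\le2\kappa\alpha\sqrt j\,\|e_i\|.$$
So each cross term is $O(\kappa\alpha\delta\sqrt n\,(1+n/k))$.

A split at depth $d$ requires $2^d<T/L$. There are at most $2^d$ such splits, each with $n\le2T/2^d$. The cross terms therefore total at most
$$C\kappa\alpha\delta\sqrt T\sum_{d:\,2^d<T/L}\big(2^{d/2}+2^{-d/2}T/k\big)\lesssim\kappa\alpha\delta\sqrt T\big(\sqrt{T/L}+T/k\big).$$
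By (7), this is within (6).

**Leaves.** All remaining sums run over the leaves $(t,t+n]$. Let $\Gamma=\sum\nu_t|D_n\phi_{t+n}|$.

If $\delta H<1$, every leaf has $n=1$, and $|D_1\phi|=\alpha|E_1(w\phi)|\le2\alpha e_1$. Hence $\Gamma\le2\kappa\alpha\delta T$, which is within (6) by (7).

If $\delta H\ge1$, then $\delta H/2\le L\le\delta H$ and $m\delta\lesssim\tau$. Lemma A.3 and Cauchy–Schwarz give
$$\Gamma\le\sqrt{QW}+C\kappa\alpha\delta\sqrt{mT},\tag{8}$$
where
$$Q=\sum\nu_tg_n\lesssim\kappa\tau\alpha^2H\varepsilon_0^2,\qquad W=\sum\nu_t\operatorname{Var}_{M^n}\phi_{t+n}.$$

To bound $W$, we first change the kernel. Splitting on whether $\ell\ge\frac12$ and using Chebyshev's inequality,
$$\operatorname{Var}_{M^n}\phi\le\mathbb E_z\big(\phi(z_n)-N^n\phi(z)\big)^2\le2\operatorname{Var}_{N^n}\phi+C\alpha^2n.$$
Next, $\phi_t=\hat N^n\phi_{t+n}$ and $N^n-\hat N^n=E_n+D_n$. Therefore
$$\operatorname{Var}_{N^n}\phi_{t+n}\le N^n(\phi_{t+n}^2)-\phi_t^2+2e_n+2|D_n\phi_{t+n}|.$$
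After integration against $\nu_t$, the first two terms telescope over the leaves to at most $1$. Thus
$$W\lesssim1+\alpha^2T+\kappa m\delta+\Gamma\lesssim\kappa\tau+\Gamma.$$

Substitute this in (8) and use $C\sqrt{Q\Gamma}\le\Gamma/2+C^2Q/2$. We obtain
$$\Gamma\lesssim\sqrt{Q\kappa\tau}+Q+\kappa\alpha\delta\sqrt{mT}\lesssim\kappa\tau\alpha\sqrt H\,\varepsilon_0.$$
The last step uses $\alpha\sqrt H\varepsilon_0\le1$, $m\delta\lesssim\tau$ and $\sqrt\delta\lesssim\varepsilon_0$. This proves (6). ∎

### A.4 Proof of Lemma 5.1

**Noise.** Let $Z_j$ be a sum of $j$ noise terms. Its law is log-concave, hence unimodal, so $D_{TV}(Z_j,Z_j+1)$ equals its largest atom. By Fourier inversion, every atom is at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-\theta(1-\cos x)\big)^jdx\le\frac1{2\pi}\int_{\mathbb R}e^{-2\theta jx^2/\pi^2}dx\le\frac1{\sqrt{\theta j}}.$$
So shifting $Z_j$ by an integer $x$ changes its law by at most $\min\{1,|x|/\sqrt{\theta j}\}$ in total variation.

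**Symmetry.** The model is exact for $P_+$, so we compare $P_+$ with $P_-$. Fix any state after $t<T$ steps, the action $a_{t+1}$, and a lag $j$. Because the final states are absorbing, we may assume $t+j\le T$. For $t<u\le t+j$, call $I_u$ *old* if it contains $t+1$, and *fresh* otherwise. A fresh interval contains only indices larger than $t+1$.

Condition on the coins. Negate every action that is collected by a fresh interval. This map preserves the uniform law of the future actions. Run $P_+$ on the original actions and $P_-$ on the modified ones.

Different collections take disjoint sets of actions. So the two runs have the same stored integers at time $t+j$, and the same $Y_u$ for each old collected interval. Fresh collections add the same amount to $X$ in both runs. Apart from noise, the two values of $X$ therefore differ by at most $\sum2y_{v(u)}$, summed over the old collected intervals.

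The noise is independent of everything else. Averaging over coins and actions gives
$$e_j\le p\sum_{I_u\text{ old and active}}\min\Big\{1,\ \frac{32\cdot2^{v(u)/2}}{\sqrt{\theta j}}\Big\}.$$

**Counting levels.** There is at most one old interval at each level. At most one $u\in(t,t+j]$ has $2^{v(u)}\ge j$, since two such integers differ by at least $j$. Bound its term by $1$. Also bound by $1$ the term of the highest active level with $2^v<j$.

The $i$-th active level below that one has $2^v<j2^{-ri}\le\theta j\,2^{-(i-1)}$. Hence
$$e_j\le p\Big(2+32\sum_{i\ge0}2^{-i/2}\Big)\le120p.\qquad∎$$

### A.5 Proof of Lemma 5.2

Let $\beta(s)\in[-\alpha,\alpha]$ be the mean action of $\eta$ at $s$. Let $\eta_\sigma\in\Pi_\alpha$ have mean action $\sigma\alpha$ everywhere. Let $\Phi$ be the final value of $[X]_b/b$, viewed as a function of the actions, coins and noise. In $P_\sigma$ it is nondecreasing in each $\sigma a_t$, so
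$$\partial_t\Phi:=\tfrac12\big(\Phi|_{a_t=\sigma}-\Phi|_{a_t=-\sigma}\big)\ge0.$$

Switching from $\eta$ to $\eta_\sigma$ one step at a time gives
$$\operatorname{Loss}(\eta)\ge J(\eta)-J(\eta_\sigma)=\frac{\gamma^TH}2\sum_{t=1}^T\mathbb E^{(t)}\big[(\alpha-\sigma\beta(s_{t-1}))\,\partial_t\Phi\big].\tag{9}$$
Under $\mathbb E^{(t)}$, the actions before step $t$ follow $\eta$ and the rest follow $\eta_\sigma$. Every integrand is nonnegative.

Let $A_{t,u}$ be the event that $a_t$ is collected at step $u$. It depends only on the coins at steps $t$ and later. On this event, let $Y^\circ$ and $X^\circ$ be the values of $Y_u$ and of the final $X$ when $a_t$ is replaced by $0$. Write $v=v(u)$. Call the outcome *good* if $|Y^\circ|\le y_v-1$ and $|X^\circ|\le b-1$. On a good outcome neither clip binds, so $\partial_t\Phi=1/b$.

**Uniform actions.** Suppose first that all actions follow $\pi$, and condition on $A_{t,u}$. Given the coins, the collected amounts are independent and symmetric. Each has second moment at most its number of actions. The conditioning does not raise the probability of heads for any other coin. By (1), each active level has $2^v\le T/2$, so its intervals cover exactly $T/2$ indices. Using (1) again,
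$$\mathbb E(Y^\circ)^2\le2^v,\qquad\mathbb E(X^\circ)^2\le(2^v-1)+\theta T/2+\theta T\le3\theta T.$$
By Chebyshev's inequality, the outcome fails to be good with probability at most $\frac1{49}+\frac3{64}<0.07$.

**Changing the policy.** Given all coins and noise, the likelihood ratio of the actions under $\mathbb E^{(t)}$ relative to $\pi$ has second moment at most $(1+\alpha^2)^T\le e^{1/16}$. So the two laws, conditioned on $A_{t,u}$, differ in total variation by at most $\frac12\sqrt{e^{1/16}-1}<0.13$.

The event $A_{t,u}$ is independent of $s_{t-1}$, and $0\le\alpha-\sigma\beta\le2\alpha$. With $\bar\beta_t=\mathbb E_\pi\beta(s_{t-1})$, we get
$$\mathbb E^{(t)}\big[(\alpha-\sigma\beta(s_{t-1}))\,\partial_t\Phi\ \big|\ A_{t,u}\big]\ge\frac{\alpha-\sigma\bar\beta_t-2\alpha(0.07+0.13)}b\ge\frac{\alpha/2-\sigma\bar\beta_t}b.$$

**Averaging over $\sigma$.** Negating all actions collected by step $t-1$ shows that, under $\pi$, the state $s_{t-1}$ has the same law in both MDPs. So $\bar\beta_t$ does not depend on $\sigma$, and it cancels in the average. By (9), the average loss is at least
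$$\frac{\gamma^TH\alpha}{4b}\sum_{t=1}^T\Pr(a_t\text{ is collected}).$$

If $t$ lies in $q_t\le q$ active intervals, this probability is $1-(1-p)^{q_t}\ge pq_t/2$. Since $\sum_tq_t=qT/2$, the sum is at least $\theta T/4$. Finally, $\gamma^T\ge15/16$. ∎

### A.6 Proofs of Theorem 4.1 and Corollary 4.2

**The term $\varepsilon_0$.** Use Section 5 with $p=\delta/120$. By Lemma 5.1, the model is uniformly $(\infty,\delta)$-accurate.

If $pT\le1$, take $q=1$, which satisfies (1). Here $\delta H\lesssim1$, so Lemma 5.2 gives average loss $\gtrsim\alpha\delta H^2\asymp\alpha H^{3/2}\varepsilon_0$. This case includes every $\delta\le1/H$.

If $pT>1$, put
$$x=\min\{\tfrac14,\ p\log_2(1+pT)\},\qquad\theta_0=\frac x{4\log_2(1/x)},\qquad q=\lceil\theta_0/p\rceil.$$
Then $\theta_0\le\theta\le\theta_0+p\le\frac12$. Also $r\le1+\log_2(1/\theta_0)\le4\log_2(1/x)$. Therefore
$$(q-1)r\le x/p\le\log_2(1+\theta T),$$
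and (1) holds. Let $\varepsilon_1=\min\{1,\varepsilon_0\}$, so that $x\asymp\varepsilon_1^2$. Since $\theta T>1$, Lemma 5.2 gives average loss
$$\gtrsim\alpha H^{3/2}\sqrt{\theta_0}\asymp\alpha H^{3/2}\,\varepsilon_1/\sqrt{\log(e/\varepsilon_1)}.$$

**The term $\delta H/k$.** For finite $k$ we use a simpler pair of MDPs, with the same $T$, actions and $\pi$. During the first $T-1$ steps, the state records the time and the sum $Y$ of the actions. During each of the next $T$ steps, with probability $p'=\min\{1/T,\delta/k\}$, a register $X$ is set to $\sigma\operatorname{sign}(Y)$. The register starts at $0$. The state then becomes absorbing with cost $(1-X)/2$, and all earlier costs are zero.

Take $\hat P=P_+$. The two kernels differ by at most $p'$ in total variation everywhere. Hence $e_j\le jp'\le\delta$ for $j\le k$.

Any $\eta$ induces the same law of $Y$ in both MDPs, so the final $X$ has mean zero when averaged over $\sigma$. We compare this with $\eta_\sigma$. For $T-1$ independent actions of mean $\beta\in[0,\alpha]$,
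$$\frac d{d\beta}\,\mathbb E\operatorname{sign}(Y)=(T-1)\binom{T-2}{T/2-1}2^{-(T-2)}(1-\beta^2)^{T/2-1}\gtrsim\sqrt T.$$
The register is set with probability at least $p'T/2$. So $\eta_\sigma$ achieves $\mathbb EX\gtrsim p'T\,\alpha\sqrt T$ in $P_\sigma$. Since $\gamma^{2T}\ge7/8$, the average loss is $\gtrsim\alpha H^{3/2}\min\{1,\delta H/k\}$.

The larger of $\varepsilon_1$ and $\min\{1,\delta H/k\}$ lies between $\varepsilon/2$ and $\varepsilon$. Choosing the corresponding pair of MDPs, and the second pair in case of a tie, proves Theorem 4.1 with both of its special cases. ∎

**Corollary 4.2.** Theorems 3.2 and 4.1 show that $\mathcal R=o(\alpha H^{3/2})$ exactly when $\varepsilon\to0$. This means $\delta H/k\to0$ and $\delta\log(1+\delta H)\to0$. The second condition forces $\delta\to0$. It is equivalent to $\delta\log H\to0$, because
$$\tfrac12\,\delta\log(1+\delta H)\le\delta\log H\le\delta\log(1+\delta H)+\delta\log(1/\delta).$$
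This proves part 1. Part 2 follows from $\varepsilon_0\le\delta\sqrt H\le\delta H$. Part 3 follows from $\varepsilon_0\asymp\delta\sqrt H$ when $\delta\le1/H$. ∎
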